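\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{\bf Deterministic Stabilization of It\^o Stochastic Systems\\ with Weakly Mixing Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a linear It\^o system with bounded stationary random coefficients can be stabilized, exponentially in mean square, by a deterministic control. Suppose that the underlying time shift is weakly mixing. We prove that every deterministic initial state can be stabilized after an arbitrary initial stretch of control if and only if the uncontrolled system is already stable on an explicit subspace and the quotient system, which is deterministic, is stabilizable. The subspace is computed from the first two moments of the coefficients at one instant. If the input matrix is constant and the control does not enter the diffusion, the criterion holds without the initial stretch and gives the critical discount rate of the quadratic cost. No Markov property or mixing rate is assumed. Over every time shift that is not weakly mixing, the criterion fails for some system.
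\bigskip

\noindent\textbf{Keywords:} Deterministic control; stationary random coefficients; mean-square stabilization; weak mixing.
\end{abstract}

\section{Introduction}

Stochastic linear quadratic (LQ) control goes back to Wonham \cite{Wonham}. For random coefficients and adapted controls, the finite-horizon theory was developed by Bismut \cite{Bismut} and Tang \cite{Tang}; infinite-horizon and ergodic problems are treated in \cite{GT,LT}.

A deterministic controller must apply the same input in every realization. Hu and Tang \cite{HT} studied such a controller for deterministic coefficients, acting alongside an adapted one. On the infinite horizon they assume that the adapted controller can stabilize the system by itself. Li, Xu and Zhang \cite{LXZ} allowed random coefficients and expressed the finite-horizon deterministic optimal control through coupled Riccati-type equations. Finite-horizon mean-field problems with random coefficients are studied in \cite{WY}. For constant coefficients, stabilization by a deterministic control is a special case of mean-field stabilization; see Qi and Zhang \cite{QZ} and, closest to the present work, Sun, Yuan and Zuo \cite{SYZ}. The latter show that for deterministic initial states, stability of the fluctuations is needed only on a subspace determined by the diffusion coefficients. Regime switching is allowed in \cite{MWY}, where the controller sees the regime.

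We ask when the problem of \cite{LXZ} is feasible on an infinite horizon: \emph{which instabilities of a system with stationary random coefficients can a deterministic control remove?} The moment equations no longer close, and randomness need not be an obstruction. A control can cancel finitely many scenarios at once, as in ensemble stabilization \cite{GKR}, or filter out an oscillation of unknown phase. Moreover, mean-square instability may come from rare events while almost every path decays.

Theorem~\ref{main} shows that under weak mixing, a controller that must recover from arbitrary initial inputs can remove only the instabilities of a deterministic quotient of the system. Theorem~\ref{sharp} shows that weak mixing is exactly the hypothesis under which this holds for all systems.

The proof starts from two known ideas. One is the evolution semigroup of a cocycle \cite{CL}. The other is that stabilizability with finitely many inputs makes the resolvent meromorphic in the right half-plane \cite{JN,RZ}. Those results assume that every state of the Hilbert space can be stabilized. Here that would include all random initial states, which fails even for $\dot x=x+u$. We use only deterministic initial states. Weak mixing bounds the number of poles by the state dimension, a Gaussian average identifies the stable subspace and shows that it is nonrandom, and a large deviation estimate removes the average.

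Section 2 formulates the problem, Section 3 contains the results and their proofs, and Section 4 concludes.

\emph{Notation}: $Y'$ is the transpose of $Y$, $|Y|$ is its Euclidean operator norm, and $\|Y\|_p=(E|Y|^p)^{1/p}$. The standard basis vectors are $e_i$, and $\Theta_{\cK}$ is the orthogonal projection onto a subspace $\cK$. For functions on $[0,\infty)$, $*$ denotes convolution and $\hat f$ the Laplace transform. For deterministic or random $f$, we write $f\in\cE$ if $\int_0^\infty e^{2\eps t}\|f(t)\|_2^2dt<\infty$ for some $\eps>0$. By Young's inequality, $\cE$ is closed under convolution with its deterministic elements. Constants $c,c'$ may change from line to line.

\section{Problem Statement}

The controlled system is
\begin{equation}\label{sys}
dx(t)=[A_tx(t)+B_tu(t)]dt+[C_tx(t)+D_tu(t)]dw(t),\qquad x(0)=x_0\in\R^n,
\end{equation}
where the control $u\in L^2_{\rm loc}([0,\infty);\R^m)$ is deterministic. Its solution is denoted by $x^{x_0,u}$. The probability space $(\Omega,\cF,P)$ is complete, and the filtration $\{\cF_t\}_{t\in\R}$ satisfies the usual conditions and generates $\cF$. The process $w$ is a two-sided scalar Brownian motion whose increments $w(t)-w(s)$, $s<t$, are $\cF_t$-measurable and independent of $\cF_s$.

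\begin{assumption}\label{stat}
(a) There is a group $\{\tau_r\}_{r\in\R}$ of measure-preserving transformations of $\Omega$, strongly continuous on $L^2(\Omega)$, such that $\tau_r^{-1}\cF_t=\cF_{t+r}$ and $[w(t)-w(s)]\circ\tau_r=w(t+r)-w(s+r)$.

(b) The coefficients are bounded and progressively measurable, and for all $t,r$,
\[
(A_t,B_t,C_t,D_t)\circ\tau_r=(A_{t+r},B_{t+r},C_{t+r},D_{t+r})\quad\text{a.s.}
\]
\end{assumption}

\begin{assumption}\label{wm}
The shift is weakly mixing: if $\xi\in L^2(\Omega;\C)$, $\nu\in\R$ and $\xi\circ\tau_t=e^{i\nu t}\xi$ a.s.\ for every $t$, then $\xi$ is a.s.\ constant.
\end{assumption}

Assumption~\ref{wm} implies ergodicity. By the spectral theorem, it says that the spectral measure of every centered $\xi\in L^2$ has no atoms. It holds for the Wiener shift, so arbitrary bounded stationary functionals of the Brownian past are allowed. It still holds if an independent stationary irreducible finite Markov chain is added.

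The set of stabilizing controls for $x_0$ is
\[
\cU(x_0)=\{u\in\cE \text{ deterministic}:\ x^{x_0,u}\in\cE\}.
\]
We call \eqref{sys} \emph{deterministically stabilizable} if, for every $x_0\in\R^n$ and every $v\in L^2(0,1;\R^m)$, some $u\in\cU(x_0)$ equals $v$ on $[0,1]$. We say that $\cU(0)$ has \emph{full rank} if it contains $u_1,\dots,u_m$ with $\det[\hat u_1,\dots,\hat u_m]\not\equiv0$. For $m=1$ this means $\cU(0)\ne\{0\}$.

\begin{problem}\label{prob}
Characterize the deterministically stabilizable systems \eqref{sys}.
\end{problem}

\begin{remark}\rm
The initial stretch $v$ requires that an early error in the input can be corrected later. If $B$ is constant and $D=0$, this adds nothing to the condition that every $\cU(x_0)$ be nonempty. If $m=1$, it excludes only systems with exactly one stabilizing control for each $x_0$. Both facts are proved, under Assumptions~\ref{stat} and \ref{wm}, in Corollary~\ref{plain}.
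\end{remark}

\section{Main Result}

Let $\Phi(t,s)$, $t\ge s$, be the fundamental matrix of the uncontrolled system, and put $\Phi(s,t)=\Phi(t,s)^{-1}$. For all real $r,s,t$,
\[
\Phi(t,r)\Phi(r,s)=\Phi(t,s),\qquad \Phi(t,s)\circ\tau_r=\Phi(t+r,s+r)\quad\text{a.s.}
\]
Both $\Phi(\cdot,s)$ and its inverse solve linear equations with bounded coefficients. The Burkholder--Davis--Gundy and Gronwall inequalities therefore give constants $\kappa_p$ and $c$ such that, for $p\geq2$, $t\ge s$ and $0<h\le2$,
\begin{align}
E\Big[\sup_{s\le r\le t}\big(|\Phi(r,s)|^p+|\Phi(s,r)|^p\big)\,\Big|\,\cF_s\Big]^{1/p}&\le\kappa_pe^{\kappa_p(t-s)},\label{mom}\\
E\Big[\sup_{s\le r\le s+h}|\Phi(r,s)-I|^2\,\Big|\,\cF_s\Big]&\le ch.\label{small}
\end{align}
In place of independence we shall use the following estimate. Suppose that $\|X\|_2\le ce^{-\eps t}$ and $\|X\|_4\le\kappa_4e^{\kappa_4t}$. With $\vartheta=\eps/(2\eps+2\kappa_4)$ and $q=4/\vartheta$, H\"older's inequality gives
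\begin{equation}\label{holder}
\|X\xi\|_2\le\|X\|_2^{1-\vartheta}\|X\|_4^{\vartheta}\|\xi\|_q\le c'e^{-\eps t/2}\|\xi\|_q .
\end{equation}
The exponent $q$ does not depend on $c$.

Three lemmas are needed. The first reduces the inputs to a single scalar function. Write $F(t)=\Phi(0,-t)$ for $t\ge0$.

\begin{lemma}\label{conv}
Let Assumption~\ref{stat} hold, and let $\cU(x_0)\neq\emptyset$ for every $x_0$.

(a) If $\cU(0)$ has full rank, there is a nonzero deterministic scalar $\phi\in\cE$ such that $\phi*F\in\cE$ and $\phi e_i\in\cU(0)$ for $i=1,\dots,m$.

(b) If $B$ is a constant matrix and $D=0$, then $\cU(0)$ has full rank.
\end{lemma}

\emph{Proof.} Put $(\cT u)(t)=x^{0,u}(t)\circ\tau_{-t}$. Then $x^{x_0,u}(t)\circ\tau_{-t}=F(t)x_0+(\cT u)(t)$. Thus a control $u\in\cE$ lies in $\cU(x_0)$ exactly when $Fx_0+\cT u\in\cE$. By stationarity, $\cT$ commutes with delays. Since $u\mapsto(\cT u)(t)$ is bounded and linear from $L^2(0,t)$ to $L^2(\Omega)$, it follows that $\cT(\psi*u)=\psi*\cT u$ for deterministic scalar $\psi\in\cE$. In particular, the linear space $\cU(0)$ is closed under convolution with such $\psi$.

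(a) Let $\phi$ be the determinant of $[u_1,\dots,u_m]$, with convolution as the product. Then $\phi\in\cE$ and $\hat\phi\not\equiv0$, and Cramer's rule gives $\phi e_i\in\cU(0)$. If $u\in\cU(x_0)$ has components $u^i$, then $\phi*u=\sum_iu^i*(\phi e_i)\in\cU(0)$. Hence
\[
\phi*Fx_0=\phi*(Fx_0+\cT u)-\cT(\phi*u)\in\cE .
\]

(b) Here $\cT u=F*(Bu)$ by variation of constants. Choose an $m\times n$ matrix function $U$ whose $i$th column lies in $\cU(e_i)$, so that $Z=F+F*(BU)\in\cE$. Let $\psi(t)=e^{-t}$ and $U_1=\psi I+\psi*(UB)$. Then $\cT U_1=\psi*(ZB)\in\cE$, so the columns of $U_1$ lie in $\cU(0)$. Finally, $(\lambda+1)\hat U_1(\lambda)=I+\hat U(\lambda)B\to I$ as $\lambda\to+\infty$. \done

The second lemma turns linear independence of random vectors into independence at almost every sample point.

\begin{lemma}\label{indep}
Let Assumptions~\ref{stat} and \ref{wm} hold. Let $V$ be a random complex $n\times k$ matrix whose columns are linearly independent as random vectors. Suppose that, for a constant matrix $\Lambda$,
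\begin{equation}\label{eigen}
\Phi(t,0)V=(V\circ\tau_t)e^{\Lambda t}\quad\text{a.s., for every }t\ge0.
\end{equation}
Then $V$ has rank $k$ a.s. In particular, $k\le n$.
\end{lemma}

\emph{Proof.} After a constant change of basis, $\Lambda$ is upper triangular. The first $r$ columns of $V$ then satisfy \eqref{eigen} with the leading $r\times r$ block of $\Lambda$. If the assertion fails, we may therefore assume that the first $k-1$ columns are a.s.\ independent and that $P(\ker V\ne0)>0$.

By \eqref{eigen}, $\ker(V\circ\tau_t)=e^{\Lambda t}\ker V$. Ergodicity gives $\ker V\neq0$ a.s., and this kernel is spanned by a unique random vector $\zeta$ with $\zeta_k=1$. Consequently
\[
\zeta\circ\tau_t=z(t):=e^{(\Lambda-\Lambda_{kk}I)t}\zeta .
\]
Suppose that $\zeta_{j+1},\dots,\zeta_k$ are constant. Then $\dot z_j=\mu z_j+b$ with constants $\mu,b$, and the law of $z_j(t)$ does not depend on $t$.

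If $\mu=0$, this forces $b=0$, and $\zeta_j$ is constant by ergodicity. If $\mu\ne0$, then $\xi=\zeta_j+b/\mu$ satisfies $\xi\circ\tau_t=e^{\mu t}\xi$. When $\re\mu\neq0$, invariance of the law gives $\xi=0$. When $\re\mu=0$, Assumption~\ref{wm} applied to $\xi/(1+|\xi|)$ shows that $\xi$ is constant.

By downward induction, $\zeta$ is constant. Since $V\zeta=0$, this contradicts the hypothesis on the columns. \done

The third lemma concerns Gaussian averages of $\Phi$. Let $g_\delta$ be the centered Gaussian density of variance $\delta^2$, and define
\[
\Xi_\delta=\int_\R g_\delta(s)\Phi(0,s)\,ds,\qquad \Omega_j^\delta=\big\{|\Xi_\delta\circ\tau_j-I|\le\tfrac12\big\},\quad j=0,1,\dots
\]
By \eqref{mom} and continuity of $\Phi$, $\Xi_\delta\to I$ in $L^2$ as $\delta\to0$.

\begin{lemma}\label{ld}
Let Assumption~\ref{stat} hold. For every $L>0$ there is $\delta>0$ such that, for all $N\ge1$,
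\[
P\big(\text{none of }\Omega^\delta_0,\dots,\Omega^\delta_{N-1}\text{ occurs}\big)\le3e^{-LN}.
\]
\end{lemma}

\emph{Proof.} For integers $i$, let $Y_i=\log\sup_{r,s\in[i,i+1]}|\Phi(r,s)|\ge0$. This variable is $\cF_{i+1}$-measurable, and $E[e^{Y_i}|\cF_i]\le c_1$ for a constant $c_1$, by \eqref{mom}. Fix $h\in(0,1]$ and $\alpha>0$. Say that an integer $j$ is
\begin{itemize}
\item of type I if $\sup_{|r-j|\le h}|\Phi(r,j-h)-I|>1/10$;
\item of type II if $\sum_{i=j-l}^{j+l-1}Y_i>2\alpha l$ for some $l\ge1$.
\end{itemize}
If $j$ is of neither type, then $|\Phi(j,j+s)-I|\le2/9$ for $|s|\le h$, and $|\Phi(j,j+s)|\le e^{2\alpha(|s|+1)}$ for all $s$. Hence $\Omega_j^\delta$ occurs, provided that $\delta$ is small in terms of $h$ and $\alpha$. It remains to bound, for each type, the probability that at least $N/2$ of the integers $0,\dots,N-1$ have that type.

The event that $j$ is of type I belongs to $\cF_{j+1}$. By \eqref{small}, its conditional probability given $\cF_{j-1}$ is at most $c_2h$ for a constant $c_2$. Among $N/2$ integers, at least $N/4$ have the same parity. Successive conditioning and a union bound give probability at most $2^N(c_2h)^{N/4}\le e^{-LN}$ when $h$ is small.

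Each integer of type II lies in a block of consecutive integers on which the average of $Y_i$ exceeds $\alpha$. Select disjoint blocks greedily, longest first. The selected blocks, enlarged threefold, cover all the others. Their union $\mathcal I$ therefore has $M\ge N/6$ elements, and $\sum_{i\in\mathcal I}Y_i>\alpha M$. Every selected block meets $[0,N)$, so $\mathcal I\subset[-M,7M)$. For given $M$ there are thus at most $2^{8M}$ possible sets. For each fixed set, successive conditioning and Markov's inequality bound the probability by $(c_1e^{-\alpha})^M$. The total is at most
\[
\sum_{M\ge N/6}(2^8c_1e^{-\alpha})^M\le2e^{-LN}
\]
when $\alpha$ is large. \done

We now define the objects in the criterion. Put $\bar A=EA_0$, $\bar B=EB_0$ and
\begin{align*}
\Sigma&=E\big[(A_0-\bar A)(A_0-\bar A)'+(B_0-\bar B)(B_0-\bar B)'+C_0C_0'+D_0D_0'\big],\\
\cN&=\operatorname{Im}\,[\Sigma,\ \bar A\Sigma,\ \dots,\ \bar A^{n-1}\Sigma].
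\end{align*}
Thus $\cN$ is the smallest $\bar A$-invariant subspace that a.s.\ contains the ranges of $A_0-\bar A$, $B_0-\bar B$, $C_0$ and $D_0$. It is invariant under $A_t$, $C_t$ and $\Phi(t,s)$. Let the rows of $\Pi$ be an orthonormal basis of $\cN^\perp$. For every deterministic control, $y=\Pi x$ solves the deterministic equation
\begin{equation}\label{quot}
\dot y=A_dy+B_du,\qquad A_d=\Pi\bar A\Pi',\quad B_d=\Pi\bar B .
\end{equation}
Problem~\ref{prob} is solved as follows.

\begin{theorem}\label{main}
Let Assumptions~\ref{stat} and \ref{wm} hold. The following statements are equivalent.
\begin{itemize}
\item[(i)] System \eqref{sys} is deterministically stabilizable.
\item[(ii)] $\cU(x_0)\ne\emptyset$ for every $x_0\in\R^n$, and $\cU(0)$ has full rank.
\item[(iii)] The pair $(A_d,B_d)$ is stabilizable, and for some $c,\eps>0$,
\begin{equation}\label{stable}
\|\Phi(t,0)\Theta_\cN\|_2\le ce^{-\eps t},\qquad t\ge0 .
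\end{equation}
\item[(iv)] There is a constant matrix $K$ such that, for every $x_0\in\R^n$ and every deterministic $v\in\cE$, the control generated by $u(t)=KEx(t)+v(t)$ lies in $\cU(x_0)$.
\end{itemize}
In this case one may take $K=K_0\Pi$, for any $K_0$ such that $A_d+B_dK_0$ is Hurwitz. (If $\cN=\R^n$, the condition on the pair is vacuous and $K=0$.)
\end{theorem}

\emph{Proof.} \emph{Sufficiency:} We show (iii)$\Rightarrow$(iv)$\Rightarrow$(i)$\Rightarrow$(ii).

Assume (iii) and take $K=K_0\Pi$. The closed loop is a linear mean-field equation with bounded coefficients, so it has a unique solution. By \eqref{quot}, $y$ is deterministic and $u=K_0y+v$. Hence $y,u\in\cE$. The remaining component $\tilde x=\Theta_\cN x$ satisfies
\begin{equation}\label{forced}
d\tilde x=(A_t\tilde x+f_1)dt+(C_t\tilde x+f_2)dw,
\end{equation}
where $f_1=\Theta_\cN(A_t\Pi'y+B_tu)$ and $f_2=C_t\Pi'y+D_tu$. These processes take values in $\cN$ and are bounded by the deterministic function $c(|y|+|u|)$.

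Let $\xi_j$ solve \eqref{forced} on $[j,j+1]$ with $\xi_j(j)=0$. It takes values in $\cN$. After decreasing $\eps$, the standard moment estimate gives, for every finite $q\geq 2$,
\[
\sup_{t\in[j,j+1]}\|\xi_j(t)\|_q\le c_q\Big(\int_j^{j+1}(|y|^2+|u|^2)dt\Big)^{1/2}\le c_q'e^{-\eps j}.
\]
For $t\in[l,l+1]$, linearity gives
\[
\tilde x(t)=\Phi(t,0)\Theta_\cN x_0+\sum_{j=0}^{l-1}\Phi(t,j+1)\Theta_\cN\,\xi_j(j+1)+\xi_l(t).
\]
By \eqref{stable}, stationarity and \eqref{holder}, $\|\tilde x(t)\|_2\le c(1+t)e^{-\eps t/2}$. This proves (iv).

Assume (iv), and let $v_0$ be a prescribed control on $[0,1]$. Take $v=v_0-KEx^{x_0,v_0}$ on $[0,1]$ and $v=0$ afterwards. By uniqueness, the closed-loop control equals $v_0$ on $[0,1]$. This proves (i).

Assume (i), and choose $u_i\in\cU(0)$ equal to $e_i$ on $[0,1]$. Then $\lambda[\hat u_1(\lambda),\dots,\hat u_m(\lambda)]\to I$ as $\lambda\to+\infty$. This proves (ii).

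\medskip
\emph{Necessity:} We show (ii)$\Rightarrow$(iii). By (ii), every initial state of \eqref{quot} admits a control with $y\in\cE$. Thus \eqref{quot} has no uncontrollable eigenvalue with nonnegative real part, and $(A_d,B_d)$ is stabilizable. To prove \eqref{stable}, take $\phi$ from Lemma~\ref{conv}(a).

\smallskip
\emph{Step 1: $\hat F$ has at most $n$ poles.} For small $\eps>0$, the functions $\hat\phi$ and $\widehat{\phi*F}$ are bounded and holomorphic on $\C_\eps=\{\re\lambda>-2\eps\}$. Hence $\hat F=\widehat{\phi*F}/\hat\phi$, first defined for $\re\lambda>\kappa_2$, extends meromorphically to $\C_\eps$.

On $H=L^2(\Omega,\cF_0;\C^n)$ define $S_t\xi=\Phi(0,-t)(\xi\circ\tau_{-t})$. By \eqref{mom}, this is a semigroup of bounded operators. We let it act on matrices column by column. Since $S_tF(s)=F(t+s)$,
\[
S_t\hat F(\lambda)=e^{\lambda t}\hat F(\lambda)-\int_0^te^{\lambda(t-s)}F(s)\,ds ,
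\]
first for large $\re\lambda$ and then by continuation. Let $\sum_{j\ge0}F_{\mu,j}(\lambda-\mu)^{-j-1}$ be the principal part of $\hat F$ at a pole $\mu$; the sum is finite. Comparing principal parts gives
\begin{equation}\label{laurent}
S_tF_{\mu,j}=e^{\mu t}\sum_{l\ge0}\frac{t^l}{l!}F_{\mu,j+l}.
\end{equation}

Take any finite set of poles. By \eqref{laurent}, the columns of the corresponding $F_{\mu,j}$ span a finite-dimensional invariant subspace of $H$, on which the generator of $S_t$ has exactly these poles as eigenvalues. Let the $k$ columns of $V$ be a basis of this subspace. Then $S_tV=Ve^{\Lambda t}$ for a constant matrix $\Lambda$, and composition with $\tau_t$ gives \eqref{eigen}. By Lemma~\ref{indep}, $V$ has rank $k\le n$ a.s. So there are at most $n$ poles.

Decrease $\eps$ so that every pole in $\C_\eps$ has nonnegative real part, and construct $V,\Lambda$ from all these poles. Define a \emph{constant} $k\times n$ matrix $W$ by $\sum_\mu F_{\mu,0}=VW$. By \eqref{laurent}, the Laplace transform of $Ve^{\Lambda t}W=S_t(VW)$ is the sum of the principal parts. Therefore
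\[
G(\lambda)=\hat F(\lambda)-V(\lambda I-\Lambda)^{-1}W
\]
is holomorphic on $\C_\eps$. If there are no poles, then $k=0$, the terms containing $V$ are absent, and $\ker W$ is the whole space.

\smallskip
\emph{Step 2: decay of Gaussian averages.} We prove that, for every $\delta>0$,
\begin{equation}\label{avg}
\big\|\Phi(t,0)\big[\Xi_\delta-Ve^{\delta^2\Lambda^2/2}W\big]\big\|_2\le c_\delta e^{-\eps t},\qquad t\ge0,
\end{equation}
where $\eps$ does not depend on $\delta$.

The function $a(\lambda)=\hat\phi(\lambda)\det(\lambda I-\Lambda)(\lambda+1+2\eps)^{-k}$ is not identically zero, and both $a$ and $aG$ are bounded on $\C_\eps$. Rescale $a$ so that $|a|\le1$. We use F.~Riesz's theorem: the zeros of a nonzero bounded holomorphic function on a half-plane form a Blaschke sequence, and division by a Blaschke product formed from some or all of them preserves the supremum norm \cite[Ch.~II]{Garnett}. Write $a=ba_0$, where $b$ is a Blaschke product, $a_0$ has no zeros and $|a_0|\le1$. For each continuous linear functional $\ell$, the function $a\,\ell(G)$ is divisible by $b$. Applying the theorem to these functions gives
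\[
\|G(\lambda)\|_2\le ce^{\chi(\lambda)},\qquad \chi=-\log|a_0| .
\]
The function $\chi$ is nonnegative and harmonic, so it has the Herglotz representation \cite[Ch.~I]{Garnett}
\[
\chi(-2\eps+\sigma+i\nu)=c_0\sigma+\int_\R\frac{\sigma\,\mathsf m(ds)}{\sigma^2+(\nu-s)^2},\qquad c_0\geq 0,\quad \mathsf m\geq 0,\quad\int_\R\frac{\mathsf m(ds)}{1+s^2}<\infty .
\]
Since $1+s^2\le2(1+\nu^2)(1+(\nu-s)^2)$, dominated convergence shows that this expression is $o(\nu^2)$ as $|\nu|\to\infty$, uniformly for $\sigma$ in compact subsets of $(0,\infty)$.

Put $f(r)=\Phi(0,-r)-Ve^{\Lambda r}W$ for all $r\in\R$. For large $\sigma_0$, Fubini's theorem and Gaussian inversion give
\[
\int_0^\infty g_\delta(t-r)f(r)\,dr=\frac1{2\pi i}\int_{\re\lambda=\sigma_0}e^{\lambda t+\delta^2\lambda^2/2}G(\lambda)\,d\lambda .
\]
The Gaussian factor dominates $e^{o(\nu^2)}$, so the line can be moved to $\re\lambda=-\eps$. The left side therefore has $L^2$ norm at most $c_\delta e^{-\eps t}$. The integral over $r<0$ obeys a bound of the same form, because there $g_\delta(t-r)\le e^{-t^2/(2\delta^2)}g_\delta(r)$ and $\|f(r)\|_2$ grows at most exponentially. Finally, by \eqref{eigen},
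\[
f(t-s)\circ\tau_t=\Phi(t,0)\big[\Phi(0,s)-Ve^{-\Lambda s}W\big].
\]
Integration against $g_\delta(s)\,ds$ proves \eqref{avg}.

\smallskip
\emph{Step 3: the stable subspace is nonrandom.} Fix $t>0$ and consider the random subspace
\[
\cK_t=\{z\in\C^n:\ \Phi(jt,0)z\to0\text{ as the integer }j\to\infty\}.
\]
The bounds \eqref{avg} at the times $jt$ are summable. Hence $\cK_t$ a.s.\ contains the range of $\Xi_\delta-Ve^{\delta^2\Lambda^2/2}W$. Let $\delta\to0$ along a sequence for which $\Xi_\delta\to I$ a.s. Subspaces of $\C^n$ are closed, so
\begin{equation}\label{range}
\operatorname{Im}(I-VW)\subset\cK_t\quad\text{a.s.}
\end{equation}

The smallest singular value $s_{\min}(V)$ is a.s.\ positive. By Poincar\'e recurrence, so is $\limsup_js_{\min}(V\circ\tau_{jt})$. All eigenvalues of $\Lambda$ have nonnegative real part, so $\inf_j|e^{\Lambda jt}\zeta|>0$ for every $\zeta\ne0$. It follows from \eqref{eigen} that, almost surely,
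\begin{equation}\label{trans}
V\zeta\notin\cK_t\quad\text{for all }\zeta\in\C^k\setminus\{0\}.
\end{equation}
Applying \eqref{range} and \eqref{trans} to $V(I-WV)=(I-VW)V$ gives $WV=I$. Applying them to $z=VWz+(I-VW)z$ gives $\cK_t=\ker W$ a.s.

Since $\Phi(t,0)\cK_t=\cK_t\circ\tau_t$, the matrix $\Phi(t,0)$ preserves $\ker W$. Consequently
\[
W\Phi(t,0)=W\Phi(t,0)VW=W(V\circ\tau_t)e^{\Lambda t}W=e^{\Lambda t}W .
\]
By continuity, this holds a.s.\ for all $t\geq0$. The space $\cK_t$ is invariant under complex conjugation, so after a change of basis in $\C^k$ both $W$ and $\Lambda$ are real. Comparing drift and diffusion terms in the last identity, and using stationarity, we obtain
\begin{equation}\label{AC}
WA_t=\Lambda W,\qquad WC_t=0\qquad\text{a.s., for every }t\in\R .
\end{equation}
Let $\cK=\ker W\subset\R^n$. By \eqref{AC}, it is invariant under every $\Phi(t,s)$, and hence under $\Xi_\delta$.

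\smallskip
\emph{Step 4: mean-square stability on $\cK$.} By \eqref{avg}, $\|\Phi(t,0)\Xi_\delta\Theta_\cK\|_2\le c_\delta e^{-\eps t}$. On $\Omega_0^\delta$, the matrix $\Xi_\delta$ maps $\cK$ onto itself, with an inverse of norm at most $2$. Hence, by stationarity,
\[
\|1_{\Omega_j^\delta}\Phi(t,j)\Theta_\cK\|_2\le2c_\delta e^{-\eps(t-j)},\qquad t\ge j .
\]
Write $\Phi(t,0)\Theta_\cK=\Phi(t,j)\Theta_\cK\,\Phi(j,0)\Theta_\cK$. By \eqref{holder} and \eqref{mom},
\[
\|1_{\Omega_j^\delta}\Phi(t,0)\Theta_\cK\|_2\le c_\delta'e^{-\eps(t-j)/2+\kappa_qj}\le c'_\delta e^{-\eps t/4}\qquad\text{for }0\le j\le\eta t,
\]
where $\eta=\eps/(2\eps+4\kappa_q)$ does not depend on $\delta$.

Now choose $\delta$ from Lemma~\ref{ld} with $L=4(\kappa_4+1)/\eta$, and take $N=\lfloor\eta t\rfloor+1$. On the event that no $\Omega_j^\delta$ with $j<N$ occurs, use H\"older's inequality and the fourth moment in \eqref{mom}. This gives
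\begin{equation}\label{Kstable}
\|\Phi(t,0)\Theta_\cK\|_2\le Nc'_\delta e^{-\eps t/4}+(3e^{-LN})^{1/4}\kappa_4e^{\kappa_4t}\le c(1+t)e^{-\eps t/4}+ce^{-t}.
\end{equation}

\smallskip
\emph{Step 5: the input coefficients.} Let $X$ be the matrix with columns $x^{0,\phi e_i}$. By Lemma~\ref{conv}(a), $X\in\cE$. Put
\[
\beta(t)=\int_0^tW(B_s-\bar B)\,ds+\int_0^tWD_s\,dw(s),\qquad \psi(s)=\phi(s)e^{-\Lambda s}.
\]
Since $|e^{-\Lambda s}|$ grows at most polynomially, $\psi\in\cE$. By \eqref{AC},
\[
e^{-\Lambda t}W[X(t)-EX(t)]=\int_0^t\psi(s)\,d\beta(s).
\]
The left side belongs to $\cE$, and the right side converges in $L^2$ as $t\to\infty$. Hence $\int_0^\infty\psi\,d\beta=0$.

Compose this identity with $\tau_r$ and integrate over $r\in[0,h]$. Integration against $d\beta$ is bounded from $L^1\cap L^2(0,\infty)$ to $L^2(\Omega)$, so the integrals can be interchanged. We get
\[
0=\int_0^\infty(\psi*1_{[0,h]})\,d\beta=\int_0^\infty\psi(s)\,[\beta(h)\circ\tau_s]\,ds .
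\]
Use a complex basis in which $\Lambda$ is upper triangular. Each entry $\xi$ of the last row of $\beta(h)$ then satisfies $\int_0^\infty\phi(s)e^{-\mu s}(\xi\circ\tau_s)\,ds=0$, with $\re\mu\geq0$. In terms of the spectral measure $\mathsf m_\xi$ of $\xi$,
\[
\int_\R|\hat\phi(\mu-i\nu)|^2\,\mathsf m_\xi(d\nu)=0 .
\]
The integrand has at most countably many zeros. Since $E\xi=0$, Assumption~\ref{wm} shows that $\mathsf m_\xi$ has no atoms. Thus $\xi=0$. Repeating the argument row by row gives $\beta(h)=0$ for every $h>0$. Therefore $W(B_0-\bar B)=0$ and $WD_0=0$ a.s.

Together with \eqref{AC}, this shows that $\cK$ is $\bar A$-invariant and contains $\operatorname{Im}\Sigma$. Hence $\cN\subset\cK$, and \eqref{Kstable} implies \eqref{stable}. \done

The next result shows that Assumption~\ref{wm} cannot be weakened.

\begin{theorem}\label{sharp}
Let Assumption~\ref{stat}(a) hold and let Assumption~\ref{wm} fail. Then there are coefficients satisfying Assumption~\ref{stat}(b), with $n\le2$, $m=1$, constant $B$ and $C=D=0$, for which \eqref{sys} is deterministically stabilizable but \eqref{stable} fails.
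\end{theorem}

\emph{Proof.} Let $\xi$ be nonconstant with $\xi\circ\tau_t=e^{i\nu t}\xi$. Replacing it by $\xi/(1+|\xi|)$, we may take it bounded. Since $E[\xi|\cF_0]\circ\tau_t=e^{i\nu t}E[\xi|\cF_t]$, the norm $\|E[\xi|\cF_t]\|_2$ does not depend on $t$. It tends to $\|\xi\|_2$ as $t\to\infty$, so $\xi$ is $\cF_t$-measurable for every $t$.

If $\nu=0$, choose an event $\Gamma\in\sigma(\xi)$ with $0<P(\Gamma)<1$, and take $\dot x=(1+1_\Gamma)x+u$. Here $\cN=\R$, and \eqref{stable} fails. The state equals $z_1$ off $\Gamma$ and $z_2$ on $\Gamma$, where $\dot z_j=jz_j+u$ and $z_j(0)=x_0$. The deterministic system for $(z_1,z_2)$ is controllable.

If $\nu\ne0$, the process $b_t=\re(e^{i\nu t}\xi)$ is stationary, centered and nonzero. Take
\[
\dot x_1=x_1+(1+b_t)x_2,\qquad\dot x_2=u .
\]
Here $\cN=\R e_1$ and $\Phi(t,0)e_1=e^te_1$, so \eqref{stable} fails. We have $x_1=z_0+\re(e^{i\nu t}\xi z_1)$, where
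\[
\dot z_0=z_0+x_2,\qquad \dot z_1=(1-i\nu)z_1+x_2,\qquad z_0(0)=x_1(0),\quad z_1(0)=0 .
\]
The deterministic system for $(z_0,z_1,x_2)\in\R\times\C\times\R$ has the distinct eigenvalues $1$, $1\pm i\nu$ and $0$. It is controllable by the Hautus test.

In both cases, any control on $[0,1]$ can be continued so that the deterministic system is at rest from time $2$ on. Then $u(t)=0$ and $x(t)=0$ for $t>2$. \done

We next consider what happens when no initial stretch of control is prescribed.

\begin{corollary}\label{plain}
Let Assumptions~\ref{stat} and \ref{wm} hold.

(a) If $B$ is constant and $D=0$, then $\cU(x_0)\ne\emptyset$ for every $x_0$ if and only if condition (iii) of Theorem~\ref{main} holds.

(b) If $m=1$, every $\cU(x_0)$ is nonempty and (iii) fails, then every $\cU(x_0)$ has exactly one element.
\end{corollary}

\emph{Proof.} Part (a) follows from Lemma~\ref{conv}(b) and Theorem~\ref{main}. In (b), two different elements of $\cU(x_0)$ would differ by a nonzero element of $\cU(0)$. This would give (ii), and hence (iii). \done

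\begin{remark}\rm
Case (b) occurs. Let $a_t\ge1$ be bounded, stationary and not a.s.\ constant, and consider $\dot x=a_tx+(a_t+1)u$. Condition (iii) fails, but $u(t)=-x_0e^{-t}$ gives $x(t)=x_0e^{-t}$. By (b), no other control is stabilizing. Thus the rank condition in (ii) cannot be dropped in general.
\end{remark}

Finally we return to the cost of \cite{LXZ}, with zero terminal weight:
\[
J_T^*(x_0)=\inf_{u\text{ deterministic}}E\int_0^T[x'(t)Q_tx(t)+u'(t)R_tu(t)]\,dt .
\]
Let $\gamma_d$ be the largest real part of an uncontrollable eigenvalue of $(A_d,B_d)$, with $\gamma_d=-\infty$ if there is none. Set
\[
\gamma=\max\Big\{\gamma_d,\ \limsup_{t\to\infty}\frac1t\log\|\Phi(t,0)\Theta_\cN\|_2\Big\}.
\]
For $\rho\in\R$, let $\mathcal X_\rho$ be the subspace of initial states for which some deterministic control gives $\int_0^\infty e^{-2\rho t}(E|x|^2+|u|^2)\,dt<\infty$.

\begin{corollary}\label{cost}
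Let Assumptions~\ref{stat} and \ref{wm} hold, let $B$ be constant and let $D=0$. Then $\mathcal X_\rho=\R^n$ for $\rho>\gamma$, and $\mathcal X_\rho\ne\R^n$ for $\rho<\gamma$.

Suppose also that $Q_t,R_t$ are progressively measurable, uniformly bounded and uniformly positive definite. If $\gamma<0$, then $\sup_TJ_T^*(x_0)<\infty$ for every $x_0$. If $\gamma>0$, then $J_T^*(x_0)\to\infty$ for every $x_0$ outside a proper subspace.
\end{corollary}

\emph{Proof.} Multiplying $x$ and $u$ by $e^{-\rho t}$ replaces $A_t$ by $A_t-\rho I$ and leaves $\cN$ unchanged. The new system satisfies (iii) exactly when $\gamma<\rho$. So $\mathcal X_\rho=\R^n$ for $\rho>\gamma$. Conversely, if $\mathcal X_\rho=\R^n$, then Corollary~\ref{plain}(a), applied to $A_t-\rho'I$, gives $\gamma<\rho'$ for every $\rho'>\rho$. Hence $\gamma\le\rho$.

Since $J_T^*(x_0)$ is nondecreasing in $T$, it remains to show that it is bounded exactly when $x_0\in\mathcal X_0$. It is clearly bounded for such $x_0$. If it is bounded, nearly optimal controls, extended by zero, are bounded in $L^2(0,\infty)$. They have a weak limit $u$ along a sequence $T\to\infty$. On each fixed interval the cost is convex and continuous in the control, hence weakly lower semicontinuous. Thus $u$ has finite cost on $[0,\infty)$. \done

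\begin{remark}\rm
For constant coefficients, \eqref{stable} is the usual Lyapunov condition for the restriction of $(A,C)$ to $\cN$. That case falls within the theory of \cite{SYZ}, which needs no rank condition, and we claim no novelty for it.

For random coefficients, consider $dx=(a_tx+u)dt+c_tx\,dw$ under Assumptions~\ref{stat} and \ref{wm}. Unless $a$ is constant and $c=0$, we have $\cN=\R$. By Corollary~\ref{plain}(a), a deterministic control can then stabilize a nonzero initial state only if the zero control does. This holds however small the random fluctuation is, and even when almost every uncontrolled path decays.
\end{remark}

\section{Conclusion}

For bounded stationary coefficients over a weakly mixing shift, we have characterized deterministic stabilizability, understood as recovery from every deterministic initial state and every initial stretch of control. The uncontrolled system must be exponentially stable in mean square on $\cN$, and the deterministic quotient must be stabilizable. A constant feedback of the mean then suffices. The criterion holds for all systems over a given shift exactly when that shift is weakly mixing.

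Two cases are not settled here. Corollary~\ref{cost} makes no assertion at the critical rate $\rho=\gamma$. When $B$ is random or $D\neq0$, we have also not classified the systems in which every initial state has a stabilizing control although $\cU(0)$ lacks full rank.

\end{document}
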